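\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thrm}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Zon}{Z_{\mathrm{on}}}
\newcommand{\Zoff}{Z_{\mathrm{off}}}

\begin{document}
\title{Sharp Prophet Inequalities for Intersections of On-line Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A prophet inequality measures how much reward is lost when decisions are made before the future is known. We study the sequential selection of a point in a polyhedron when each coordinate is subject to at most $K$ on-line polymatroid constraints, that is, polymatroid constraints that change with the realized rewards. We show that the best possible ratio is $(1+o(1))\ln\ln K/\ln K$. Bayrak, P{\i}nar and Vohra treat a single on-line polymatroid, and obtain the ratio $\frac{1}{K+1}$ for $K$ linear constraints. Our model contains both of these settings, and our ratio is asymptotically optimal already for $K$ linear constraints. The proof rests on a composition property for intersections: constraints that can each serve almost all of a thin stream of requests can be combined at a sublogarithmic loss.

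\section{Introduction}

In an on-line allocation problem, requests for service arrive one at a time and each must be answered before the next is seen. The rewards are independent draws from known distributions. A prophet sees all of them in advance. An $\alpha$-prophet inequality says that some on-line strategy earns, in expectation, at least $\alpha$ times what the prophet earns. With one unit of one resource, the best constant is $\frac12$ \citep{KS77}.

\citet{BPV26} study the version in which service is divisible and the vector of service levels must lie in a polyhedron. They introduce \emph{on-line polymatroids}, in which the capacity available to a set of requests is a submodular function that depends on the rewards of those requests. Their main theorem states a $\frac12$-prophet inequality for one on-line polymatroid. For several constraints they consider only the linear case, where they obtain the ratio $\frac1{K+1}$ for $K$ constraints.

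The constant $\frac12$ cannot be raised, so the room for improvement lies in the number of constraints. A request often needs several resources at once, and each may have its own reward-dependent capacity. We allow any number of on-line polymatroid constraints, provided that each request uses at most $K$ of them, and we determine the optimal ratio asymptotically. Specifically, we prove:
\begin{itemize}
\item[(i)] A prophet inequality for this model with ratio
\[
\frac{\ln\ln K-O(\ln\ln\ln K)}{\ln K}.
\]
The bound is independent of the number of requests, the total number of constraints, and the values of the submodular functions.
\item[(ii)] A matching impossibility result. No on-line strategy can guarantee more than $(\ln\ln K+O(\ln\ln\ln K))/\ln K$, even for $K$ fixed linear constraints with coefficients in $\{0,1\}$.
\end{itemize}
Together these form our main result, Theorem \ref{thm:main}. The prophet's advantage is thus exponentially smaller than the factor $K+1$, and to first order $K$ on-line polymatroids are no harder than $K$ linear inequalities. The gain is for large $K$. For a single on-line polymatroid our argument gives $\frac1{16}$ and does not recover $\frac12$. We use no result of \citet{BPV26}.

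The proof of (i) has two parts. One shows that a single on-line polymatroid is easy in light traffic: if each request is present only with probability $\rho$, then a present request can be given, in expectation, a $1-4\rho$ fraction of the prophet's interim allocation. The other splits each constraint into $L$ equal slots and sends each request to a random slot that has room for it. We pad the slots with fictitious requests so that they evolve as \emph{exactly independent} light-traffic systems. A constraint then turns a request away with probability $L^{-(1-o(1))L}$, which allows $L\approx\ln K/\ln\ln K$.

After a review of related work, Section \ref{sec:model} gives the model and the composition property, and Section \ref{sec:app} gives the applications.

\textit{Literature Review.} The $\frac12$-prophet inequality is due to \citet{KW12} for matroids and to \citet{DK15} for fixed polymatroids. For the intersection of $K$ matroids, \citet{KW12} obtain $\frac1{4K-2}$, \citet{FSZ21} obtain $\frac1{(e+o(1))K}$, and \citet{MNV26} obtain $\frac1{K+1}$. The last result needs only that each element lies in at most $K$ of the matroids. These strategies make integral selections, for which the ratio is at most $K^{-1+o(1)}$ \citep{FPT26}. Divisibility is therefore essential for (i). \citet{DFKL20} give posted prices with a ratio of order $1/K$ for packing programs with at most $K$ nonzero entries per column.

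For linear constraints alone, a guarantee of order $\ln\ln K/\ln K$ can be obtained by scaling and a Chernoff bound, as in the randomized rounding of \citet{RT87}, and we claim no new idea for that case. That argument takes a union bound over inequalities, and a single polymatroid can have exponentially many. The closest work that overcomes this obstacle is by \citet{AGP25}, on $k$-fold unions of a matroid. Their exponential tail estimates point to a ratio of order $1/\ln K$ for fixed matroids. Their scheme uses a chain decomposition of a fixed matroid, which is not available in our model.

Several of our tools are borrowed. The model, and the plan of implementing a multiple of the prophet's interim allocation, come from \citet{BPV26}. Our light-traffic bound adapts the residual-value prices of \citet{KW12} and \citet{DK15}, and uses the duality argument of \citet{LS18} to obtain a guarantee for each request. Thinning the requests and running one scheme per constraint are standard in on-line contention resolution \citep{FSZ21}. Schemes that never exceed a target allocation are studied for one divisible item by \citet{OSS26}. The instance in (ii) is a nested family of intervals, in the spirit of the $\Omega(\log K/\log\log K)$ gap of \citet{IW11} for interval scheduling; see also \citet{CMT19}. We analyze it for fractional strategies and with the exact leading constant.

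\section{Model}\label{sec:model}

Requests $1,\dots,n$ arrive in this order, and $[n]=\{1,\dots,n\}$. The reward $r_j$ per unit of service to request $j$ has a positive mass function $f_j$ on a finite set $R_j\subset\mathbb R_+$. Rewards are independent. We write $\br=(r_1,\dots,r_n)$, $\br^j=(r_1,\dots,r_j)$ and $\br^I=(r_i)_{i\in I}$. For a vector $x$, let $x(I)=\sum_{i\in I}x_i$.

An {\bf on-line packing constraint} is a family $P=(P(\br))_{\br}$ of nonempty polytopes in $\mathbb R^n_+$ with two properties:
\begin{itemize}
\item if $x\in P(\br)$ and $0\le x'\le x$, then $x'\in P(\br)$;
\item whether $x\in P(\br)$ depends on $\br$ only through the rewards $r_j$ with $x_j>0$.
\end{itemize}
A {\bf labelled vector} is a vector $x\in\mathbb R_+^n$ with a reward attached to each positive coordinate. It is \emph{feasible} for $P$ if $x\in P(\br)$ for one, and hence every, profile $\br$ that agrees with the labels. We write $e_{j,t}$ for the $j$th unit vector with label $t\in R_j$.

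An instance of the {\bf on-line selection problem} consists of on-line packing constraints $P_1,\dots,P_m$ and coefficients $a_{kj}(t)\ge0$. A vector $q\geq 0$ of service levels is allowed at profile $\br$ if
\begin{equation}\label{eq:feas}
\big(a_{kj}(r_j)\,q_j\big)_{j\in[n]}\in P_k(\br)\qquad\forall k\in[m].
\end{equation}
The instance has {\bf degree} at most $K$ if, for each $j$ and $t\in R_j$, at most $K$ of the coefficients $a_{1j}(t),\dots,a_{mj}(t)$ are positive. To keep the problem bounded, we assume that at least one is.

An on-line {\bf ex-post allocation} is a family $q_j(\br^j)$ that satisfies \eqref{eq:feas} at every profile. Let $\Zon$ be the largest value of $\E\sum_j r_jq_j(\br^j)$. An {\bf interim allocation} $\mathbf Q=(Q_j(t))$ is {\bf implementable} if some on-line ex-post allocation has $\E[q_j\mid r_j=t]\ge Q_j(t)$ for all $j$ and $t$. We may use randomized strategies to prove implementability: by convexity, averaging over the internal randomness gives an on-line ex-post allocation with the same interim values.

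The prophet chooses, for each $\br$, an allowed vector $w^*(\br)$ of largest reward. Put
\[
W_j^*(t)=\E[w^*_j(\br)\mid r_j=t],\qquad \Zoff=\sum_{j\in[n]}\E[r_jW^*_j(r_j)].
\]
If $\alpha\mathbf W^*$ is implementable, then $\Zon\ge\alpha\Zoff$.

We next describe the light-traffic problem for a single constraint $P$. Let $v$ be any map with $v(\br)\in P(\br)$ for all $\br$, and let $V_j(t)=\E[v_j(\br)\mid r_j=t]$. A {\bf stream of rate $\rho$} is a sequence $\bX=(X_1,\dots,X_n)$ of independent random variables with
\[
\Pr[X_j=t]=\rho f_j(t)\quad(t\in R_j),\qquad \Pr[X_j=\bot]=1-\rho .
\]
Here $\bot$ means that the request is absent. Write $\bX^j=(X_1,\dots,X_j)$. An {\bf offer rule} for $v$ specifies the amount $o_j(\bX^{j-1},t)$ that request $j$ receives if it is present with reward $t$. For every realization of $\bX$, it must satisfy
\begin{align}
&0\le o_j(\bX^{j-1},t)\le V_j(t)\qquad\forall t\in R_j,\ \forall j\in[n],\label{eq:cap}\\
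&\sum_{j:\,X_j\ne\bot}o_j(\bX^{j-1},X_j)\,e_{j,X_j}\ \text{ is feasible for }P.\label{eq:offerfeas}
\end{align}
These are finitely many linear inequalities, so the offer rules form a polytope. We say that $P$ has {\bf light-traffic constant} $C\ge1$ if, for every such $v$ and every $\rho\in(0,1/C)$, some offer rule satisfies
\begin{equation}\label{eq:light}
\E[o_j(\bX^{j-1},t)]\ge(1-C\rho)V_j(t)\qquad\forall t\in R_j,\ \forall j\in[n].
\end{equation}

\subsection{Intersections}

In this section we show that the light-traffic property of the individual constraints yields a prophet inequality for their intersection. The first step is to hide one real request among $L$ independent thin ones. The argument is a simple form of contention resolution for one item.

\begin{lemma}\label{lem:couple}
Let $f$ be a positive mass function on a finite set $R$, and let $\varepsilon,\rho\in(0,1)$. Suppose that $\mu:R\times[L]\to\mathbb R_+$ satisfies $\mu(t,\ell)\le\varepsilon\rho f(t)$ for all $(t,\ell)$, and $\sum_{t,\ell}\mu(t,\ell)\le1-\varepsilon$. Then there are jointly distributed $Y_1,\dots,Y_L\in R\cup\{\bot\}$ and $J\in(R\times[L])\cup\{\bot\}$ such that:
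\begin{itemize}
\item[(a)] $Y_1,\dots,Y_L$ are independent and $\Pr[Y_\ell=t]=\rho f(t)$;
\item[(b)] $\Pr[J=(t,\ell)]=\mu(t,\ell)$;
\item[(c)] $J=(t,\ell)$ implies $Y_\ell=t$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $Y_1,\dots,Y_L$ as in (a). Independently for each $\ell$, if $Y_\ell=t\ne\bot$, mark $\ell$ with probability $\mu(t,\ell)/(\varepsilon\rho f(t))$. The event that $Y_\ell=t$ and $\ell$ is marked has probability $\mu(t,\ell)/\varepsilon$. The number $N_\ell$ of marked indices other than $\ell$ is independent of this event, and $\E N_\ell\le(1-\varepsilon)/\varepsilon$.

If some index is marked, choose a marked index $\ell$ uniformly and propose the pair $(Y_\ell,\ell)$. By Jensen's inequality, $(t,\ell)$ is proposed with probability
\[
\frac{\mu(t,\ell)}{\varepsilon}\,\E\Big[\frac1{1+N_\ell}\Big]\ge\frac{\mu(t,\ell)}{\varepsilon}\cdot\frac{1}{1+(1-\varepsilon)/\varepsilon}=\mu(t,\ell).
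\]
Keep a proposed pair with the probability that makes (b) exact. Let $J$ be the kept pair, or $\bot$ if there is none.
\end{proof}

\begin{thrm}\label{thm:compose}
Consider an instance of degree at most $K$ in which every constraint has light-traffic constant $C$. For every $\varepsilon\in(0,1)$ and every integer $L\ge C/\varepsilon^3$, the interim allocation
\[
\frac{(1-\varepsilon)^2}{L}\,(1-K\delta)\,\mathbf W^*,\qquad\text{where}\quad\delta=2^L\Big(\frac{C}{\varepsilon^3L}\Big)^{(1-\varepsilon)L},
\]
is implementable.
\end{thrm}
\begin{proof}
Let $\rho=1/(\varepsilon^2L)$, so that $\rho\le\varepsilon/C<1/C$. For each constraint $k$, the vector $v^k(\br)=(a_{kj}(r_j)w_j^*(\br))_j$ lies in $P_k(\br)$ and has interim values $V_j^k(t)=a_{kj}(t)W_j^*(t)$. Fix an offer rule $o^k$ for $v^k$ that satisfies \eqref{eq:light}.

\textbf{The strategy.} Each constraint $k$ has $L$ slots. Slot $\ell$ holds a sequence $\bX_{k\ell}$, to which one entry is appended in each round. At the start of round $j$, define the set of slots that are \emph{open} for $t\in R_j$ by
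\[
O_k(t)=\big\{\ell\in[L]:\ o^k_j(\bX_{k\ell}^{j-1},t)\ge(1-\varepsilon)V^k_j(t)\big\}.
\]
Call $k$ \emph{ready} for $t$ if $|O_k(t)|\ge\varepsilon L$. On seeing $r_j$, do the following.
\begin{enumerate}
\item Toss one coin that shows heads with probability $1-\varepsilon$.
\item For each $k$: if the coin shows heads and $k$ is ready for $r_j$, choose $\ell$ uniformly from $O_k(r_j)$ and set $J_k=(r_j,\ell)$. Otherwise set $J_k=\bot$.
\item If $J_k\ne\bot$ for every $k$, \emph{serve} the request at level $q_j=(1-\varepsilon)W_j^*(r_j)/L$. Otherwise set $q_j=0$.
\item For each $k$, extend the $L$ sequences as described next.
\end{enumerate}
Condition on everything that happened before round $j$. The event $J_k=(t,\ell)$ then has probability
\[
\mu_k(t,\ell)=\begin{cases}(1-\varepsilon)f_j(t)/|O_k(t)|&\text{if $k$ is ready for $t$ and $\ell\in O_k(t)$,}\\0&\text{otherwise.}\end{cases}
\]
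These numbers sum to at most $1-\varepsilon$, and $\mu_k(t,\ell)\le f_j(t)/(\varepsilon L)=\varepsilon\rho f_j(t)$. Hence Lemma \ref{lem:couple} applies to $\mu_k$. In step 4, draw $(Y_1,\dots,Y_L)$ from the joint distribution in that lemma, conditioned on $J=J_k$, and append $Y_\ell$ to $\bX_{k\ell}$.

\textbf{Feasibility.} Fix $k$ and a complete run. Let $B_\ell$ be the set of served requests for which constraint $k$ chose slot $\ell$. By Lemma \ref{lem:couple}(c), for $j\in B_\ell$ the $j$th entry of $\bX_{k\ell}$ is the true reward $r_j$. Moreover, the slot was open for $r_j$. So the labelled vector
\[
z^\ell=\sum_{j\in B_\ell}(1-\varepsilon)V^k_j(r_j)\,e_{j,r_j}
\]
is dominated, with the same labels, by the feasible vector \eqref{eq:offerfeas} that $o^k$ produces on $\bX_{k\ell}$. Thus $z^\ell$ is feasible. Its labels are true rewards, so $z^\ell\in P_k(\br)$. The sets $B_\ell$ partition the served requests, and by convexity
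\[
\big(a_{kj}(r_j)q_j\big)_{j\in[n]}=\frac1L\sum_{\ell\in[L]}z^\ell\in P_k(\br).
\]

\textbf{Interim values.} Fix $k$. Given everything before round $j$, the variable $J_k$ has the same distribution as $J$ in Lemma \ref{lem:couple}. The $L$ entries appended in round $j$ therefore have the product distribution in part (a) of that lemma, and this distribution does not depend on the past. By induction on $j$, the sequences $\bX_{k1},\dots,\bX_{kL}$ are independent streams of rate $\rho$. No independence between different constraints is needed.

Now fix $j$ and $t$. If $V_j^k(t)=0$, every slot of $k$ is open for $t$. Otherwise, the shortfall $V^k_j(t)-o^k_j(\bX^{j-1}_{k\ell},t)$ is nonnegative by \eqref{eq:cap} and has mean at most $C\rho V_j^k(t)$ by \eqref{eq:light}. By Markov's inequality, each slot fails to be open with probability at most
\[
\pi=\frac{C\rho}{\varepsilon}=\frac{C}{\varepsilon^3L}\le1,
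\]
independently of the other slots. If $k$ is not ready for $t$, more than $(1-\varepsilon)L$ slots fail. A union bound over sets of slots shows that this has probability at most $2^L\pi^{(1-\varepsilon)L}=\delta$.

At most $K$ constraints have $V^k_j(t)>0$, so all constraints are ready for $t$ with probability at least $1-K\delta$. This event is determined before round $j$, so it is independent of $r_j$ and of the coin. Given $r_j=t$, the request is thus served with probability at least $(1-\varepsilon)(1-K\delta)$, and it then receives $(1-\varepsilon)W_j^*(t)/L$.
\end{proof}

\begin{Corollary}\label{cor:asym}
Fix $C$. As $K\to\infty$, every instance of degree at most $K$ whose constraints have light-traffic constant $C$ satisfies
\[
\Zon\ge\frac{\ln\ln K-5\ln\ln\ln K-O(1)}{\ln K}\,\Zoff .
\]
\end{Corollary}
\begin{proof}
Let $\Lambda=\ln\ln K$, $\varepsilon=1/\Lambda$ and $L=\lceil\ln K/(\Lambda-5\ln\Lambda)\rceil$. For large $K$ we have $L\ge C/\varepsilon^3$ and $\ln L\ge\Lambda-\ln\Lambda$. Therefore, again for large $K$,
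\[
\frac1L\ln\frac1\delta=(1-\varepsilon)\ln\frac{\varepsilon^3L}{C}-\ln2\ge\Lambda-4\ln\Lambda-\ln(2C)-1\ge\Lambda-5\ln\Lambda+1 .
\]
It follows that $K\delta\le e^{-L}$. The factor in Theorem \ref{thm:compose} is then at least $(1-O(1/\Lambda))/L$, which equals $(\Lambda-5\ln\Lambda-O(1))/\ln K$.
\end{proof}

\section{Applications}\label{sec:app}

We first show that the ratio in Corollary \ref{cor:asym} cannot be improved to first order, even for linear constraints. We then show that on-line polymatroids attain it.

\subsection{$K$ Many Constraints}

\begin{thrm}\label{thm:upper}
As $K\to\infty$, there are instances described by at most $K$ inequalities of the form $\sum_{j\in S}q_j\le1$ for which $\Zoff>0$ and
\[
\Zon\le\frac{\ln\ln K+4\ln\ln\ln K+O(1)}{\ln K}\,\Zoff .
\]
\end{thrm}
\begin{proof}
For an integer $M\ge3$, put
\[
\varepsilon=\frac1{\ln M},\qquad p=\frac\varepsilon M,\qquad N=\Big\lceil\frac{6M}{\varepsilon^4}\Big\rceil,\qquad\nu=Np\ge\frac6{\varepsilon^3}.
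\]
Take the complete $N$-ary tree of depth $M$. The requests are the nodes other than the root, and they arrive in order of decreasing depth. A node of depth $d$ is \emph{active} with probability $p$, in which case its reward is $1/(pN^d)$. Otherwise its reward is $0$. There is one constraint for each of the $N^M$ leaves: the service levels on the path from the root to that leaf sum to at most $1$.

The prophet can serve at level $1$ every active node that has no active node above it. Hence
\begin{equation}\label{eq:treeoff}
\Zoff\ge\sum_{d=1}^M(1-p)^{d-1}\ge(1-\varepsilon)M .
\end{equation}

Consider any on-line ex-post allocation $q$. We may assume that it gives $0$ to inactive nodes. Define $h(b)=0$ for a leaf $b$, and $h(b)=\max_c\{h(c)+q_c\}$ for any other node, where $c$ ranges over the children of $b$. Feasibility gives $0\le h\le1$. Let $\eta_d$ be the average of $\E h(b)$ over the nodes of depth $d$. Then $\eta_M=0$ and $\eta_0\le1$.

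Fix a node $b$ of depth $d-1$. Let $\bar h$ be the average of $h(c)$ over its children, and let $B$ be the number of its active children. Since $0\le h(b)-\bar h\le1$,
\begin{equation}\label{eq:node}
\sum_{c\text{ active}}\big(h(c)-\bar h+q_c\big)\le B\big(h(b)-\bar h\big)\le(1+\varepsilon)\nu\big(h(b)-\bar h\big)+\big(B-(1+\varepsilon)\nu\big)^+ .
\end{equation}
The values $h(c)$ are determined before any node of depth $d$ arrives, so they are independent of which children are active. The left side of \eqref{eq:node} therefore has mean $\sum_c\E q_c$.

To bound the last term, let $\theta=\ln(1+\varepsilon)\ge\varepsilon/2$. Using $z^+\le e^{\theta z}/\theta$, $\E e^{\theta B}\le e^{\varepsilon\nu}$ and $(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\ge\varepsilon^2/3$, we get
\[
\E\big(B-(1+\varepsilon)\nu\big)^+\le\frac2\varepsilon\,e^{-\varepsilon^2\nu/3}\le\frac{2}{\varepsilon M^2}\le\frac{\nu}{M^2}.
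\]
Take expectations in \eqref{eq:node}, sum over the $N^{d-1}$ nodes $b$, and divide by $\nu N^{d-1}=pN^d$. This shows that the expected reward from depth $d$ is at most $(1+\varepsilon)(\eta_{d-1}-\eta_d)+M^{-2}$. Summing over $d$ gives $\Zon\le1+\varepsilon+1/M$. With \eqref{eq:treeoff},
\[
\frac{\Zon}{\Zoff}\le\frac{1+O(1/\ln M)}{M}.
\]

Finally, let $\Lambda=\ln\ln K$ and $M=\lfloor\ln K/(\Lambda+4\ln\Lambda)\rfloor$. For large $K$ we have $\Lambda/2\le\ln M\le\Lambda-\ln\Lambda$ and $N\le7M\Lambda^4$. So $\ln N\le\Lambda+4\ln\Lambda$, and $N^M\le K$. The displayed ratio is at most $(\Lambda+4\ln\Lambda+O(1))/\ln K$.
\end{proof}

\subsection{Polymatroids}

Let $g:2^{[n]}\to\mathbb R_+$ be nondecreasing and submodular. Its polymatroid is
\[
P(g)=\{x\in\mathbb R^n_+:\ x(I)\le g(I)\ \ \forall I\subseteq[n]\}.
\]
We assume $g(\emptyset)=0$, since lowering this value to zero preserves $P(g)$ and the properties of $g$.

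The feasible region in the proof of Theorem \ref{thm:upper} is an intersection of at most $K$ polymatroids: a path $S$ corresponds to $g(I)=\min\{1,|I\cap S|\}+|I\setminus S|$. Together with Theorem \ref{thm:main} below, this gives the following.

\begin{Corollary}
For fractional selection from the intersection of $K$ fixed polymatroids, the best possible prophet inequality has ratio $(1+o(1))\ln\ln K/\ln K$.
\end{Corollary}

We need some facts about the value that remains in a fixed polymatroid after part of it has been used. Part (b) below is the fractional form of the submodularity property used by \citet{KW12} and \citet{DK15}. We include a proof. For $\lambda,d\in\mathbb R_+^n$ and $x\in P(g)$, let
\[
\phi(x,d)=\max\{\lambda\cdot y:\ 0\le y\le d,\ x+y\in P(g)\}.
\]

\begin{lemma}\label{lem:residual}
\begin{itemize}
\item[(a)] The function $\phi(\cdot,d)$ is concave and continuous on $P(g)$. If $0\le d'\le d$, then $0\le\phi(x,d)-\phi(x,d')\le\lambda\cdot(d-d')$.
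\item[(b)] If $0\le x\le x'$, $z\ge0$ and $x'+z\in P(g)$, then
\[
\phi(x,d)-\phi(x+z,d)\le\phi(x',d)-\phi(x'+z,d).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The value of a bounded linear maximization problem is concave and piecewise linear in its right-hand side, wherever the problem is feasible. Lowering $d$ to $d'$ cannot raise the value. It lowers the value by at most $\lambda\cdot(d-d')$, because an optimal $y$ can be replaced by the coordinatewise minimum of $y$ and $d'$. This proves (a).

For $b\in\mathbb R_+^n$, let $H(b)=\max_I\{b(I)-g(I)\}$. By \citet{E70}, every maximal vector of $\{z\in P(g):z\le b\}$ has coordinate sum $b([n])-H(b)$. For $\theta>0$, let $d^\theta$ and $y^\theta$ be obtained from $d$ and $y$ by setting the coordinates with $\lambda_i<\theta$ to zero. Every $y$ that is feasible for $\phi(x,d)$ then satisfies
\[
y^\theta([n])\le d^\theta([n])-H(x+d^\theta).
\]
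Starting from $y=0$, raise the coordinates of $y$ as far as possible in decreasing order of $\lambda_i$. The result attains equality for every $\theta$, since $x+y^\theta$ is maximal below $x+d^\theta$. As $\lambda\cdot y=\int_0^\infty y^\theta([n])\,\mathrm d\theta$, we obtain
\[
\phi(x,d)=\int_0^\infty\big(d^\theta([n])-H(x+d^\theta)\big)\,\mathrm d\theta .
\]
It remains to show that $H(b+z)-H(b)\le H(b'+z)-H(b')$ when $b\le b'$. Let $I$ attain $H(b+z)$ and let $I'$ attain $H(b')$. By submodularity,
\begin{align*}
H(b+z)+H(b')&\le b(I\cap I')-g(I\cap I')+(b'+z)(I\cup I')-g(I\cup I')\\
&\le H(b)+H(b'+z).\qedhere
\end{align*}
\end{proof}

\subsection{On-line Polymatroids}

Following \citet{BPV26}, an \emph{on-line submodular function} assigns a value $g(I,\br^I)\ge0$ to each set $I$ and each choice of rewards on $I$, in such a way that $I\mapsto g(I,\br^I)$ is nondecreasing and submodular for every profile $\br$. The polymatroids $P(\br)$ of these functions form an \emph{on-line polymatroid}. It is an on-line packing constraint, because by monotonicity only subsets of the support of $x$ need to be checked. A linear inequality $\sum_ja_{kj}q_j\le b_k$ is the special case in which $g(I,\br^I)=b_k$ for all nonempty $I$.

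The pricing argument of \citet{KW12} puts the real requests and independent samples of them into one matroid. The next example shows that this is not possible here.

\begin{example}
Let $n=2$ and $R_1=R_2=\{1,2\}$. Let $g$ equal $1$ on singletons. Let $g(\{1,2\},\br)$ equal $2$ if $\br=(2,2)$, and $1$ otherwise. This is an on-line submodular function. Suppose that it extended to a nondecreasing submodular function on all sets of pairs $(j,t)$. Call two pairs parallel if their joint value is $1$. Submodularity and monotonicity make this relation transitive. The chain $(1,2),(2,1),(1,1),(2,2)$ then forces $g(\{1,2\},(2,2))=1$, a contradiction.
\end{example}

We must therefore never attach two rewards to the same request. To arrange this, we compute prices from a sample on a random half of the requests, and we delete a request from the sample as soon as it turns out to be present.

Fix an on-line polymatroid $P$, a map $v$ with $v(\br)\in P(\br)$ and interim values $V_j(t)$, a rate $\rho\in(0,\frac14)$, and weights $\lambda_j(t)\ge0$. Put
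\[
Z=\sum_{j\in[n]}\sum_{t\in R_j}f_j(t)\lambda_j(t)V_j(t),\qquad\beta=\frac{2\rho}{1+3\rho}.
\]
For a feasible labelled vector $x$, a set $S$ disjoint from its support, and a profile $\bu$, define
\begin{align*}
\phi(x;S,\bu)=\max_y\ &\sum_{i\in S}\lambda_i(u_i)\,y_i\\
\text{s.t. }\ &x+\sum_{i\in S}y_i\,e_{i,u_i}\ \text{ is feasible},\\
&0\le y_i\le v_i(\bu)\qquad\forall i\in S.
\end{align*}
This is the function in Lemma \ref{lem:residual}, for the polymatroid of any profile that agrees with the labels of $x$ and with $\bu$ on $S$.

A \emph{forecast} is a pair $(\Gamma,\bu)$, where $\Gamma$ is a uniformly random subset of $[n]$ and $\bu$ is an independent draw of the reward profile. Let $(\Gamma,\bu)$ be a forecast that is independent of a stream $\bX$ of rate $\rho$. Since $v(\bu)\in P(\bu)$,
\begin{equation}\label{eq:start}
\E\,\phi(0;\Gamma,\bu)=\E\sum_{i\in\Gamma}\lambda_i(u_i)v_i(\bu)=\frac Z2 .
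\end{equation}
Let $A=\{j:X_j\ne\bot\}$, $A_j=A\cap[j]$, and $\Gamma_j=\Gamma\setminus(A_{j-1}\cup\{j\})$.

We define an offer rule recursively. Let $x^{j-1}$ be the labelled vector allocated in the first $j-1$ rounds. It is a function of $\bX^{j-1}$, and $x^0=0$. For $s\ge0$ such that $x^{j-1}+se_{j,t}$ is feasible, let
\begin{align*}
\Delta_j(t,s)&=\phi(x^{j-1};\Gamma_j,\bu)-\phi(x^{j-1}+se_{j,t};\Gamma_j,\bu),\\
c_j(\bX^{j-1},t,s)&=\E_{\Gamma,\bu}\big[\Delta_j(t,s)\big].
\end{align*}
By Lemma \ref{lem:residual}(a), the price $c_j$ is convex and continuous in $s$. The offer $o_j(\bX^{j-1},t)$ is the smallest optimal solution of
\begin{equation}\label{eq:surplus}
\begin{aligned}
\sigma_j(\bX^{j-1},t)=\max_s\ &\lambda_j(t)s-\beta\,c_j(\bX^{j-1},t,s)\\
\text{s.t. }\ &0\le s\le V_j(t),\quad x^{j-1}+se_{j,t}\text{ is feasible}.
\end{aligned}
\end{equation}
If $j\in A$, let $x_j=o_j(\bX^{j-1},X_j)$ and $x^j=x^{j-1}+x_je_{j,X_j}$. Otherwise let $x^j=x^{j-1}$. This rule satisfies \eqref{eq:cap} and \eqref{eq:offerfeas}. It does not depend on the realization of the forecast.

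Define the expected total price and the total surplus by
\[
\Pi=\E\sum_{j\in A}c_j(\bX^{j-1},X_j,x_j),\qquad U=\sum_{j\in[n]}\sum_{t\in R_j}f_j(t)\,\E\,\sigma_j(\bX^{j-1},t).
\]
As $X_j$ is independent of $\bX^{j-1}$,
\begin{equation}\label{eq:split}
\rho\sum_{j,t}f_j(t)\lambda_j(t)\,\E\,o_j(\bX^{j-1},t)=\E\sum_{j\in A}\lambda_j(X_j)x_j=\beta\Pi+\rho U .
\end{equation}
We bound $U$ through three lemmas. The first says that the forecast keeps most of its value unless much has been paid.

\begin{lemma}\label{lem:left}
Let $\Phi=\E\,\phi(x^n;\Gamma\setminus A,\bu)$. Then $\Phi\ge(1-\rho)Z/2-\Pi$.
\end{lemma}
\begin{proof}
Let $\psi_j=\phi(x^j;\Gamma\setminus A_j,\bu)$. If $j\notin A$, then $\psi_j=\psi_{j-1}$. If $j\in A$, then $\Gamma\setminus A_j=\Gamma_j$. In that case we first delete $j$ from the forecast and then add $x_je_{j,X_j}$. By Lemma \ref{lem:residual}(a),
\[
\psi_{j-1}-\psi_j\le\mathbf 1_{\{j\in\Gamma\}}\,\lambda_j(u_j)v_j(\bu)+\Delta_j(X_j,x_j).
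\]
Summed over $j\in A$, the first terms have mean $\rho Z/2$ and the second terms have mean $\Pi$. Now use \eqref{eq:start}.
\end{proof}

Take a second forecast $(\Gamma',\bu')$, independent of $(\bX,\Gamma,\bu)$, and let $T=\Gamma'\setminus A$. Let $(y_j)_{j\in T}$ be an optimal solution of $\phi(x^n;T,\bu')$, chosen as a function of $(\bX,\Gamma',\bu')$. The two forecasts have the same distribution, so
\begin{equation}\label{eq:test}
\E\sum_{j\in T}\lambda_j(u'_j)y_j=\Phi .
\end{equation}
For $j\in T$, the vector $x^{j-1}+y_je_{j,u_j'}$ is feasible. We may therefore define
\[
\Pi'=\E\sum_{j\in T}c_j(\bX^{j-1},u_j',y_j).
\]

\begin{lemma}\label{lem:price}
$\Pi'\le Z-2\Pi$.
\end{lemma}
\begin{proof}
Insert the part of $y$ that avoids $\Gamma$ into the run, in order of arrival. That is, let
\[
z^j=x^j+\sum_{i\in(T\setminus\Gamma)\cap[j]}y_i\,e_{i,u_i'},\qquad\chi_j=\phi(z^j;\Gamma\setminus A_j,\bu).
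\]
The vector $z^j$ is feasible, because it is dominated by $x^n+\sum_{i\in T}y_ie_{i,u'_i}$. The sets $A_j$, $T\setminus\Gamma$ and $\Gamma\setminus A_j$ are pairwise disjoint. Hence a single profile agrees with $\bX$ on the first, with $\bu'$ on the second, and with $\bu$ on the third. So $\chi_j$ is well defined, and in round $j$ we can apply Lemma \ref{lem:residual}(b) in the polymatroid of that profile, with $x^{j-1}\le z^{j-1}$.

\textbf{Case 1 ($j\in A$).} Deleting $j$ from the forecast cannot raise $\phi$, and $\Gamma\setminus A_j=\Gamma_j$. Thus
\[
\chi_{j-1}-\chi_j\ge\phi(z^{j-1};\Gamma_j,\bu)-\phi(z^{j-1}+x_je_{j,X_j};\Gamma_j,\bu)\ge\Delta_j(X_j,x_j).
\]

\textbf{Case 2 ($j\in T\setminus\Gamma$).} Here $\Gamma\setminus A_{j-1}=\Gamma\setminus A_j=\Gamma_j$. Thus
\[
\chi_{j-1}-\chi_j=\phi(z^{j-1};\Gamma_j,\bu)-\phi(z^{j-1}+y_je_{j,u'_j};\Gamma_j,\bu)\ge\Delta_j(u_j',y_j).
\]

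For every other $j$ we have $\chi_j=\chi_{j-1}$. Since $\chi_n\ge0$,
\[
\phi(0;\Gamma,\bu)\ge\sum_{j\in A}\Delta_j(X_j,x_j)+\sum_{j\in T}\mathbf 1_{\{j\notin\Gamma\}}\,\Delta_j(u_j',y_j).
\]
Condition on $(\bX,\Gamma',\bu')$, which fixes $A$, $T$, $x^n$ and $y$. The quantity $\Delta_j$ depends on $\Gamma$ only through $\Gamma\setminus\{j\}$, so it is independent of the event $j\notin\Gamma$, which has probability $\frac12$. Taking expectations and using \eqref{eq:start} gives $Z/2\ge\Pi+\Pi'/2$.
\end{proof}

\begin{lemma}\label{lem:surplus}
$\frac{1-\rho}{2}\,U\ge\Phi-\beta\Pi'$.
\end{lemma}
\begin{proof}
Fix $j$, a reward $t\in R_j$, and a value $\xi$ of $\bX^{j-1}$. The event
\[
\mathcal E=\{\bX^{j-1}=\xi,\ j\in T,\ u_j'=t\}
\]
has probability $\Pr[\bX^{j-1}=\xi]\,f_j(t)(1-\rho)/2$. Let $\bar y=\E[y_j\mid\mathcal E]$.

We have $y_j\le v_j(\bu')$, and $\bu'$ is independent of $(\bX,\Gamma')$. Hence $\bar y\le V_j(t)$. On $\mathcal E$, the vector $x^{j-1}$ is fixed and $x^{j-1}+y_je_{j,t}$ is feasible. By convexity, $x^{j-1}+\bar ye_{j,t}$ is feasible too. So $s=\bar y$ is allowed in \eqref{eq:surplus}, and Jensen's inequality gives
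\[
\sigma_j(\xi,t)\ge\lambda_j(t)\bar y-\beta c_j(\xi,t,\bar y)\ge\E\big[\lambda_j(t)y_j-\beta c_j(\xi,t,y_j)\mid\mathcal E\big].
\]
Multiply by $\Pr[\mathcal E]$, sum over $j$, $t$ and $\xi$, and use \eqref{eq:test}.
\end{proof}

\begin{prop}\label{prop:light}
Every on-line polymatroid has light-traffic constant $4$.
\end{prop}
\begin{proof}
By Lemmas \ref{lem:left}, \ref{lem:price} and \ref{lem:surplus},
\begin{align*}
\beta\Pi+\rho U&\ge\beta\Pi+\frac{2\rho}{1-\rho}\Big(\frac{(1-\rho)Z}{2}-\Pi-\beta(Z-2\Pi)\Big)\\
&=\rho Z\Big(1-\frac{2\beta}{1-\rho}\Big)+\frac{\beta(1+3\rho)-2\rho}{1-\rho}\,\Pi\\
&=\rho Z\Big(1-\frac{4\rho}{(1-\rho)(1+3\rho)}\Big)\ \ge\ \rho(1-4\rho)Z .
\end{align*}
The last step uses $(1-\rho)(1+3\rho)\ge1$ for $\rho<\frac14$. By \eqref{eq:split}, for every choice of nonnegative weights there is thus an offer rule with
\begin{equation}\label{eq:dual}
\sum_{j,t}f_j(t)\lambda_j(t)\Big(\E\,o_j(\bX^{j-1},t)-(1-4\rho)V_j(t)\Big)\ge0 .
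\end{equation}
Suppose that no point in the polytope of offer rules satisfied all the inequalities \eqref{eq:light} with $C=4$. By Farkas' Lemma, some nonnegative combination of these inequalities would be violated by every offer rule. Writing its multipliers as $f_j(t)\lambda_j(t)$ contradicts \eqref{eq:dual}.
\end{proof}

We can now prove the main result.

\begin{thrm}\label{thm:main}
Let $\gamma_K$ be the infimum of $\Zon/\Zoff$ over all instances of degree at most $K$, with $\Zoff>0$, whose constraints are on-line polymatroids. As $K\to\infty$,
\[
\frac{\ln\ln K-5\ln\ln\ln K-O(1)}{\ln K}\ \le\ \gamma_K\ \le\ \frac{\ln\ln K+4\ln\ln\ln K+O(1)}{\ln K}.
\]
In particular, $\gamma_K=(1+o(1))\ln\ln K/\ln K$. The same bounds hold if the infimum is restricted to instances with $K$ fixed linear constraints.
\end{thrm}
\begin{proof}
The lower bound follows from Proposition \ref{prop:light} and Corollary \ref{cor:asym} with $C=4$. Linear packing constraints are on-line polymatroid constraints, so the upper bound and the last assertion follow from Theorem \ref{thm:upper}.
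\end{proof}

\section{Concluding Remarks}

We determined the optimal prophet inequality for intersections of on-line polymatroids up to a factor $1+o(1)$. The result is an existence statement, and we make no claim about running time. We also did not optimize the constants. For example, Theorem \ref{thm:compose} with $C=4$, $\varepsilon=\frac12$ and $L=256$ gives the ratio $(1-2^{-128}K)/1024$.

The exact values of $\gamma_K$ for small $K$ are not settled by our method. For a single on-line polymatroid, keeping each request with probability $\rho=\frac18$ and applying Proposition \ref{prop:light} gives the ratio $\frac1{16}$. The proof of the ratio $\frac12$ in \citet{BPV26} fixes the reward of request $i+1$ before it constructs the allocation to the first $i$ requests. When $g$ depends on that reward, we could not verify that one allocation works for all of its values, and for this reason we have not relied on that theorem. It would be interesting to know whether the prices used here can be refined to give $\frac12$.

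\end{document}
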